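# Oblivious Direct Search with Non-Elitist Acceptance: Nearly Tight Bounds for the Sphere Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** A direct-search method is oblivious if it draws all its displacements independently from one fixed distribution. For minimizing the squared distance from an unknown point of $[0,1]^N$, Jägersküpper gave such a method that comes within distance $\varepsilon$ in $O(NL^2)$ expected iterations, where $L=\log(N/\varepsilon)$. We keep his framework and his feedback of one comparison per iteration, but use a non-isotropic distribution and an acceptance rule that has memory and may accept worse points. For $N\ge4$ and $\varepsilon\le1/18$ this lowers the bound to $(NL+\sqrt N L^{3/2})\cdot L^{o(1)}$, which is $NL^{1+o(1)}$ whenever $\varepsilon\ge2^{-N}$. We also prove that every oblivious method with this feedback needs $\Omega(NL+\sqrt N L^{3/2}/\log L)$ expected iterations. Hence the new bound is optimal up to the factor $L^{o(1)}$. If the acceptance rule may read function values, then $O(NL(\log\log NL)^2)$ expected iterations suffice and $\Omega(NL)$ are necessary.

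## 1 Introduction

Our subject is the number of evaluations that a search heuristic in $\mathbb R^N$ needs when it has no control over its steps. We measure this number in terms of the dimension $N$ and the admissible distance $\varepsilon$ from the optimum. Throughout, logarithms are binary, implied constants are absolute, and
$$N\ge4,\qquad 0<\varepsilon\le 1/18,\qquad L:=\log(N/\varepsilon).$$
A term $o(1)$ tends to zero as $L\to\infty$, uniformly in $N$.

The objective is $f(x)=\mathrm{SPHERE}_{x^*}(x)=|x-x^*|^2$ on $\mathbb R^N$. The unknown optimum $x^*$ and the starting point $x^{[0]}$ lie in $[0,1]^N$. We use the framework of Jägersküpper [1], in which iteration $t=1,2,\dots$ has three parts:

1. Draw a displacement $m^{[t]}$ from a distribution $D$ on $\mathbb R^N$, independently of the past.
2. Evaluate $f$ at $y^{[t]}:=x^{[t-1]}+m^{[t]}$.
3. Let an acceptance rule choose $x^{[t]}\in\{x^{[t-1]},y^{[t]}\}$.

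The method is *oblivious* because $D$ depends on $N$ and $\varepsilon$ only. The acceptance rule may be randomized and may use the history. We call the method *comparison-based* if all that the rule learns about $f$ in iteration $t$ is whether $f(y^{[t]})\le f(x^{[t-1]})$. The *runtime* $T$ is the first $t$ with $|x^{[t]}-x^*|\le\varepsilon$.

A counting argument gives a first limit on all these methods.

**Proposition 1.** *Let $x^*$ be uniform on $[0,1]^N$ and independent of $x^{[0]}$. Then every oblivious method has $\mathbb E[T]=\Omega(NL)$, even if its acceptance rule knows $x^*$.*

*Proof.* As $2\pi e\varepsilon\le1$, a ball of radius $\varepsilon$ has volume at most
$$(2\pi e\varepsilon^2/N)^{N/2}\le 2^{-NL/2}.\tag{1}$$
Given $x^{[0]}$ and the first $t$ displacements, at most $2^t$ points can be visited up to iteration $t$. Hence $\mathrm P\{T\le t\}\le2^{t-NL/2}$. $\square$

With step-size adaptation, the order $NL$ is attained [2]. Without it, the benchmark is the main result of [1] (Theorem 7 there). It concerns the comparison-based method ORDS, which uses uniformly random directions, log-uniform step lengths and elitist acceptance. The expected runtime of ORDS is $O(NL^2)$, a factor $L$ above Proposition 1. This raises the following

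**Question:** How much of the factor $L$ is forced by keeping the distribution fixed?

We answer this up to a factor $L^{o(1)}$. Let $T_{\rm cmp}$ be the optimal worst-case expected runtime of comparison-based oblivious methods. Theorems 8 and 12 show that
$$\Omega\Big(NL+\frac{\sqrt N\,L^{3/2}}{\log L}\Big)\ \le\ T_{\rm cmp}\ \le\ \big(NL+\sqrt N\,L^{3/2}\big)\cdot2^{O(\log^{2/3}L)}.$$
The upper bound improves that of [1] by a factor $\min\{L,\sqrt{NL}\}/L^{o(1)}$. For $\varepsilon=1/\mathrm{poly}(N)$ it gives $N(\log N)^{1+o(1)}$ in place of $O(N\log^2N)$. For fixed $N$, the exponent of $\log(1/\varepsilon)$ drops from $2$ to $3/2$, and no smaller exponent is possible. If the rule reads function values, Theorem 5 comes within a factor $O((\log\log NL)^2)$ of Proposition 1.

Our methods give up some features of ORDS. They are neither isotropic nor elitist, and their iterates may leave the cube. Their error does not decrease steadily, as that of ORDS does in expectation. What improves is the runtime.

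## 2 Related Work

Log-uniform step lengths were proposed by Rowe and Hidović [3], who obtained an $O(\log^2(1/\varepsilon))$ bound in one dimension. Dietzfelbinger, Rowe, Wegener and Woelfel proved that blind search on $\{0,\dots,n\}$ takes $\Omega(\log^2n)$ expected steps for every fixed distribution [4], and they studied the consequences for unimodal functions [5]. Doerr, Doerr and Kötzing [6] analyzed harmonic mutation strengths for many integer variables. Recently, Bierwirth, Doerr and Lengler [7] used blind search to show that $\Theta(n\log^2n)$ is optimal for sorting with static distance-unbiased exchanges. In these results the acceptance rule is prescribed and never admits a worse point. Their lower bounds therefore do not apply to the methods below.

In $\mathbb R^N$, Golovin et al. [8] obtained a squared-logarithmic bound of the type in [1] for monotone transformations of smooth, strongly convex functions, using a fixed range of sampling radii. Their faster variant saves a logarithm by shrinking the radii over time, so it is not oblivious in our sense. We know of no published bound $NL^{2-\Omega(1)}$ for a fixed distribution in the above framework.

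Several of our tools are borrowed. Lemma 3 combines the probabilistic construction of concentrators, due to Pinsker [9], with the orthogonal check sums of majority-logic decoding [10]. The base case of Lemma 6 uses the power-of-two distribution from [4]. Its inductive step uses the graphs that Ruzsa and Szemerédi [11] built from Behrend's progression-free sets [12]. The idea that induced matchings allow a resource to be shared without interference comes from work on communication channels [13, 14]. The counting in Lemma 11 is a variant of a lemma of Goemans on geometrically decreasing signed sums, reported by Radzik [15].

## 3 "Planned Oblivious Search" and its Analysis

ORDS is slow because only about a $1/L$ fraction of its samples has a useful length at any moment. We first show that a *known* displacement can be assembled on all length scales at once. Then we show how the same displacements can serve many different scales while the optimum is being located.

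It is convenient to work in continuous time. A *menu* is a finite indexed family of vectors, called *items*, each with a positive rate. The items are offered according to independent Poisson processes with these rates. The *weight* of the menu is the sum of the rates. A *procedure* accepts or rejects offers until it stops. Items that no running procedure asks for are rejected.

The successive offers are independent, with probabilities proportional to the rates, and our procedures never read the clock. So a menu and a procedure define an oblivious method. (If several items have the same vector, the rule attributes a sample to one of them at random, in proportion to their rates.) By Wald's equation,
$$\mathbb E[\text{number of iterations}]=\text{weight}\cdot\mathbb E[\text{duration}].\tag{2}$$

Since many procedures will run side by side, we need more than their expected durations. We say that a procedure has *cost* $(t,U)$ if its duration $\tau$ satisfies
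$$\mathbb E[e^{\tau/U}]\le e^{t/U}$$
for every admissible input, conditionally on any history before its start.

**Lemma 2.**

*(a) Cost $(t,U)$ implies $\mathbb E[\tau]\le t$, and it implies cost $(t,U')$ for all $U'\ge U$.*

*(b) Running procedures of costs $(t,U)$ and $(t',U)$ in succession has cost $(t+t',U)$.*

*(c) Running at most $n$ procedures of cost $(t,U)$ simultaneously on disjoint items, until all have stopped, has cost $(t+U\ln n,\,U)$.*

*(d) If $\mathrm P\{\tau>t+s\}\le e^{-s/U}$ for all $s\ge0$ and all inputs and histories, then the procedure has cost $(t+2U,\,2U)$.*

*Proof.* Part (a) is Jensen's inequality, and (b) follows by conditioning. For (c), bound the maximum of the variables $e^{\tau_i/U}$ by their sum. In (d), $\tau-t$ is stochastically dominated by an exponential variable of mean $U$, so $\mathbb E[e^{\tau/(2U)}]\le2e^{t/(2U)}$. $\square$

Suppose that we want to move by a known vector. We could write it in binary and collect one item per digit. Waiting for the last digits would then cost a coupon-collector factor $\log(NL)$, which is of order $L$ when $\varepsilon=1/\mathrm{poly}(N)$. Instead, we stop when few digits are missing and rewrite them in terms of items that are offered more often. The next lemma does the rewriting. A *$d$-combination* is a linear combination with integer coefficients in $[-d,d]$.

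**Lemma 3.** *Let $d\ge2$ be an integer and let $W$ be a family of $n\ge d^5$ vectors. There is a family $W'\supseteq W$ of at most $(1+6/d)n$ vectors such that every $d$-combination of at most $n/(50d^{10})$ members of $W$ is a $3$-combination of $W'$.*

*Proof.* A *plane* is a copy of $\mathbb Z_{d^3}\times\{0,\dots,d^2-1\}$. Its *lines* are the sets $\{(\alpha+\sigma y,\,y):0\le y<d^2\}$ with $\alpha\in\mathbb Z_{d^3}$ and $\sigma\in\{0,\dots,d-1\}$. A plane has $d^5$ points and $d^4$ lines. Each point lies on $d$ lines. Two of these have no other common point, since $0<|(\sigma-\sigma')(y-y')|<d^3$ for $\sigma\ne\sigma'$ and $y\ne y'$.

Let $g:=\lceil n/d^5\rceil\le2n/d^5$ and take three batches of $g$ planes. Place $W$ on the points of each batch by a uniformly random injection, independently for the three batches. Every member of $W$ then lies in three planes. For $1\le s\le n/(50d^{10})$, the probability that some $s$ members meet at most $s$ planes in total is at most
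$$\binom ns\binom{3g}s\Big(\frac sg\Big)^{3s}\le\Big(\frac{3e^2ns}{g^2}\Big)^s\le\Big(\frac{3e^2}{50}\Big)^s<2^{-s}.$$
So we can fix injections for which this happens for no such $s$. By Hall's theorem, any set of at most $n/(50d^{10})$ members can be assigned to distinct planes containing them.

Obtain $W'$ by adding to $W$, for each line of each plane, the sum of the members on that line. This adds $3gd^4\le6n/d$ vectors.

Now consider a term $cw$ of the given combination, and choose $|c|$ lines through $w$ in its assigned plane. Then $|c|w$ equals the total of these line sums minus the other members on these lines, each taken once. Rewrite all terms in this way. Each line sum is used at most once, and each member of $W$ at most once for each of its three planes. $\square$

Put $\lambda(n):=\log\log(4n)$.

**Lemma 4 (steering).** *There is a constant $C\ge3$ with the following property. Let $n\ge2$ and $K\ge\log n$ be integers, and let $v_1,\dots,v_n$ be vectors. There is a menu of weight at most $Cn\lambda(n)$ and a procedure that, given integers $c_i$ with $|c_i|\le2^K$, accepts offers whose sum is exactly $\sum_ic_iv_i$. Its cost is*
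$$\Big(C\lambda(n)K\Big(1+\frac{\log K}{\log n}\Big),\ \frac{CK}{\log n}\Big).$$

*Proof.* Replace $K$ by the power of two in $(K,2K]$, so that $|c_i|<2^K$. Define
$$B_j:=2^{2^j},\qquad S_j:=K/2^j,\qquad d_j:=6B_j,\qquad r_j:=\lfloor n/(50d_j^{10})\rfloor+1.$$
Let $J$ be the least $j\ge0$ with $r_j=1$. Then $J+1=O(\lambda(n))$, and $J\le\log K$ because $2^K\ge n$.

Let $W_0:=(v_1,\dots,v_n)$. For $j<J$, obtain $W_{j+1}$ from $W_j$ by Lemma 3 with $d=d_j$. Then
$$n\le|W_j|\le n\prod_{i\ge0}(1+1/B_i)=2n.$$
The procedure has stages $j=0,\dots,J$. The items of stage $j$ are three copies of each vector $\pm B_j^sw$, for $w\in W_j$ and $0\le s<S_j$, all with rate $1/S_j$. Each stage contributes weight at most $12n$.

We maintain the invariant that, at the start of stage $j$, the displacement still to be made has the form
$$\sum_{s<S_j}\ \sum_{w\in W_j}c_{s,w}B_j^sw\qquad\text{with known integers }|c_{s,w}|\le3.$$
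For $j=0$ this is given by the binary expansions of the $c_i$. The displacement is thus a sum of distinct items of stage $j$, which we call *wanted*. Each wanted item is accepted at its first offer during the stage.

Let group $s$ consist of the wanted items with exponent $2s$ or $2s+1$. There are at most $K$ groups, each with at most $12n$ items. The stage ends as soon as every group has fewer than $r_j$ items missing. For $j=J$ this completes the task. For $j<J$, the missing items of group $s$ add up to $B_{j+1}^s$ times a combination of at most $n/(50d_j^{10})$ members of $W_j$. Its coefficients are integers of absolute value at most $3+3B_j\le d_j$. So Lemma 3, applied to each group, restores the invariant.

It remains to bound the duration $\tau_j$ of stage $j$. After time $t$, the wanted items are still missing independently, each with probability $e^{-t/S_j}$. Since $n<50d_j^{10}r_j$ and $\ln(600e\,d_j^{10})\le33\cdot2^j$,
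$$\mathrm P\{\tau_j>t\}\le K\binom{12n}{r_j}e^{-r_jt/S_j}\le K\big(600e\,d_j^{10}e^{-t/S_j}\big)^{r_j}\le Ke^{-r_j2^j(t/K-33)}.$$
Moreover, $\log n\le\log r_j+42\cdot2^j\le42\,r_j2^j$. With $U:=42K/\log n$ we obtain
$$\mathrm P\{\tau_j>33K+U\ln K+s\}\le e^{-s/U}\qquad(s\ge0).$$
Lemma 2 now gives the stated cost for the $J+1$ stages together. $\square$

Steering already suffices when the rule may read function values. From now on, let $\ell:=\lceil L\rceil$. An error of at most $2^{-\ell}$ in every coordinate implies a Euclidean error below $\varepsilon$.

**Theorem 5.** *There is an oblivious method whose acceptance rule reads function values and whose expected runtime on $\mathrm{SPHERE}_{x^*}$ is $O(NL(\log\log NL)^2)$ for all $x^*,x^{[0]}\in[0,1]^N$.*

*Proof.* Put the unit vectors $e_1,\dots,e_N$ on the menu with rate $1$. As $f(x+e_i)-f(x)=2(x_i-x_i^*)+1$, the rule knows $x^*$ after expected time $O(\log N)$, without having moved.

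It then has to move by $2^{-\ell}\sum_ic_ie_i$ for known integers $|c_i|\le2^\ell$. Let $K:=\lceil\log(N(\ell+1))\rceil=O(L)$, and write each $|c_i|$ in base $2^K$ with $S:=\lceil(\ell+1)/K\rceil$ digits. Apply Lemma 4 to the $n:=NS$ vectors $2^{sK-\ell}e_i$ with $0\le s<S$. We have $2^{K-1}/K\le n\le2^K$, so $K=\Theta(\log n)$. The total weight is $O(n\lambda(n))$, and the expected duration is $O(\lambda(n)K)$. Since $nK=O(NL)$, the claim follows from (2). $\square$

With comparisons only, each digit of $x^*$ has to be found before we know where to ask for the next one. We isolate this difficulty in a game with positive integer parameters $n,K,q$. For $z\in(0,1]$, let $[z]_K$ be the largest multiple of $2^{-K}$ that is strictly smaller than $z$. We apply this notation to vectors componentwise.

> **The game $G(n,K,q)$.** A vector $z\in(0,1]^n$ is hidden. A pointer $p\in\mathbb R^n$ starts at $0$ and is moved by accepting items. For each coordinate $i$, *tests* arrive according to an independent Poisson process of rate $1/q$. A test reveals whether $p_i<z_i$. A *solver* is a menu in $\mathbb R^n$ with a procedure that determines $[z]_K$ and ends with $p=0$. Tests do not count towards its weight.

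Call $A\subseteq\mathbb Z_b$ *progression-free* if $\alpha+\alpha''=2\alpha'$ with $\alpha,\alpha',\alpha''\in A$ implies $\alpha=\alpha'=\alpha''$. Such a set allows one item to have different scales in different coordinates, without disturbing the searches that run at the same time.

**Lemma 6.** *Let $b$ be a power of two, and let $A\subseteq\mathbb Z_b$ be progression-free with $a:=|A|\ge1+\log b$. Let $h\ge0$ and $K=a^hq$, and let $n$ be a power of two with $2b^h\le n\le2^K$. Then $G(n,K,q)$ has a solver of weight at most $C(h+1)\,n\log(4K)$ and cost $(t,U)$, where*
$$t=3C(h+1)\,b\,(b/a)^h\,qK\log^2(4K),\qquad U=\frac{CqK}{\log n}.$$

*Proof.* We use induction on $h$. For $h=0$ we have $K=q$. Take the items $\pm2^{-s}e_i$ for $1\le s\le q$, with rate $1/q$. Their weight is $2n$. All coordinates proceed simultaneously as follows. For $s=1,\dots,q$, add $2^{-s}$ to $p_i$, wait for a test, and subtract $2^{-s}$ again unless $p_i<z_i$. This yields $p_i=[z_i]_q$. Then subtract the retained powers one at a time.

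Each coordinate goes through $3q$ exponential waiting times of mean $q$. By Lemma 2 the cost is $(6q^2+2q\ln n,\,2q)$. This suffices, because $\log n\le K=q$.

Now let $h\ge1$, and put $K':=K/a$ and $n':=\min\{n/b,\,2^{K'}\}$. As $K'\ge a^{h-1}\ge1+(h-1)\log b$, we have $n'\ge2b^{h-1}$. So the induction hypothesis gives a *small solver* for $G(n',K',q)$, of cost $(t',U')$ say.

We claim that $\log n\le a\log n'$. For $n'=2^{K'}$ this is the assumption $n\le2^K$. For $n'=n/b$ it follows from $\log n'\ge1$ and $a\ge1+\log b$. Consequently $U'\le U$.

*The menu.* Divide the coordinates into $n/(bn')$ layers, and each layer into $b$ blocks of $n'$ coordinates, indexed by $i\in\mathbb Z_b$. All layers are treated alike. There will be phases $c=0,\dots,b-1$, which we identify with the elements of $\mathbb Z_b$. Block $i$ is *active* in phase $c$ if $i-c\in A$, so each block is active in exactly $a$ phases. Let $r(i,c)$ be the number of phases before $c$ in which block $i$ is active.

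For each layer and each $j\in\mathbb Z_b$, define a linear map $\Phi_j$ from $\mathbb R^{n'}$ into the coordinates of that layer by
$$\text{block } i\text{ of }\Phi_jv:=\begin{cases}2^{-K'r(i,\,2i-j)}\,v&\text{if }j-i\in A,\\ 0&\text{otherwise.}\end{cases}$$
The menu contains the image of the small solver's menu under each of these $n/n'$ maps, with unchanged rates. It also contains the steering menu of Lemma 4 for $2^{-K}e_1,\dots,2^{-K}e_n$. As $\lambda(n)\le\log(4K)$, the weight is at most $C(h+1)n\log(4K)$.

Consider $i=c+\alpha$ and $j=c+2\alpha'$ with $\alpha,\alpha'\in A$. Then $j-i=2\alpha'-\alpha$ lies in $A$ if and only if $\alpha=\alpha'$, and in that case $2i-j=c$. Hence
$$\text{block } c+\alpha\text{ of }\Phi_{c+2\alpha'}v=\begin{cases}2^{-K'r(c+\alpha,\,c)}\,v&\text{if }\alpha'=\alpha,\\ 0&\text{otherwise.}\end{cases}\tag{3}$$

*The procedure.* Between phases we maintain the invariant that $p=[z]_{rK'}$ on every block that has been active $r$ times. This holds initially, since $[z]_0=0$.

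In phase $c$ we start one run of the small solver for each layer and each $\alpha\in A$. This run uses the items under $\Phi_{c+2\alpha}$ and the tests of block $c+\alpha$, and it keeps its own pointer $p^{(\alpha)}\in\mathbb R^{n'}$ in memory. Different runs use disjoint items and tests.

Let $r=r(c+\alpha,c)$. By (3), the true pointer on block $c+\alpha$ equals $[z]_{rK'}+2^{-rK'}p^{(\alpha)}$, whatever the other runs do. The run therefore receives correct test results for the hidden vector given by this block of $2^{rK'}(z-[z]_{rK'})$, which lies in $(0,1]^{n'}$. Its output determines $[z]_{(r+1)K'}$ on the block.

The runs do disturb the inactive blocks. However, each run ends with $p^{(\alpha)}=0$. By linearity, the whole pointer is back at its position from the start of the phase once all runs have ended. One steering call now adds the new digits on all active blocks, which restores the invariant. After the last phase we have $p=[z]_K$, and a final steering call returns $p$ to $0$.

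*The cost.* A steering call has cost $(CK\log^2(4K),U)$. By Lemma 2, the procedure has cost $(t'',U)$ with
$$t''=b(t'+U\ln n)+(b+1)CK\log^2(4K)\le bt'+3CbqK\log^2(4K).$$
Inserting the value of $t'$ and using $bK'=(b/a)K$ gives $t''\le t$. $\square$

Behrend [12] proved that $\{1,\dots,m\}$ has a subset of size $m\,2^{-O(\sqrt{\log m})}$ without a non-constant three-term arithmetic progression. For even $b$ and $m=b/2$, such a set is progression-free in $\mathbb Z_b$.

From now on, $\gamma(K)$ denotes a factor bounded by $2^{O(\log^{2/3}(2K))}$. It need not be the same at each occurrence.

**Lemma 7.** *If $K\ge\max\{q,\log n\}$, then $G(n,K,q)$ has a solver of weight at most $(n+K/q)\,\gamma(K)$ and expected duration at most $qK\,\gamma(K)$.*

*Proof.* Let $\kappa:=\log(2K)$ and $b:=2^\beta$ with $\beta:=\lceil\kappa^{2/3}\rceil+\beta_0$. For a sufficiently large integer constant $\beta_0$, Behrend's set has size $a\ge\max\{1+\beta,\sqrt b\}$, and $b/a=2^{O(\sqrt\beta)}$.

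Let $h\ge0$ be minimal with $\tilde K:=a^hq\ge K$. Then $h\le1+2\kappa/\beta=O(\kappa^{1/3})$ and $\tilde K\le bK$. Thus $b$ and $(b/a)^h$ are factors $\gamma(K)$, and $b^h\le(K/q)\gamma(K)$.

Let $\tilde n$ be the least power of two that is at least $\max\{n,2b^h\}$. Then $\tilde n\le(n+K/q)\gamma(K)$. Also $\tilde n\le2^{\tilde K}$, because $\tilde K\ge\log n$ and $a^h\ge1+h\log b$. Now use the solver of Lemma 6 for $G(\tilde n,\tilde K,q)$. The surplus coordinates get the hidden value $1$ and are kept in memory. Their tests are triggered by additional zero items of rate $1/q$, which add at most $\tilde n$ to the weight. $\square$

With $K\approx L$ and $q=1$, this solver is efficient as long as $L\le N$. For higher precision we add a lever. If a displacement is almost parallel to $e_i$, then a coarse move in coordinate $i+1$ affects the comparison in the same way as a fine move in coordinate $i$. Set
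$$q:=\lceil\sqrt{\ell/N}\,\rceil,\qquad k:=\lceil\ell/q\rceil,\qquad K:=k+4.$$
These parameters satisfy
$$\max\{q,\log N\}\le k\le Nq\qquad\text{and}\qquad qK=O(L).\tag{4}$$
Indeed, $k\le Nq$ follows from $\ell\le Nq^2$. If $q=1$, then $k=\ell\ge\log N$. Otherwise $\ell>N$ and $q\le2\sqrt{\ell/N}\le\sqrt\ell$, so that $k\ge q$ and $k\ge N/2\ge\log N$. Finally, $qK\le\ell+5q$.

Index the coordinates by $\mathbb Z_N$ and split them into three nonempty classes, none of which contains two consecutive indices. For a class $I$ and a sign $\sigma=\pm1$, define
$$\Psi_{I,\sigma}\,p:=8\sigma\sum_{i\in I}p_ie_{i+1}\qquad(p\in\mathbb R^I).$$

> **POS** (Planned Oblivious Search) uses a menu with three parts:
>
> - the test items $u_{i,\sigma,\theta}:=-4\theta(e_i+\sigma\theta e_{i+1})$ with rate $1/q$, for all $i$, both signs $\sigma$, and $\theta\in\{1,2^{-k},\dots,2^{-(q-1)k}\}$;
> - for each of the six pairs $(I,\sigma)$, the image under $\Psi_{I,\sigma}$ of the menu of Lemma 7 for $G(|I|,K,q)$;
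> - the steering menu for the $N$ vectors $2^{-qk}e_i$, with coefficient bound $2^{qk+1}$.
>
> It performs one round for each $\theta$, in decreasing order. In a round it runs the six solvers in succession, using the comparisons for the items $u_{i,\sigma,\theta}$ as tests. Then it steers to the resulting estimate of $x^*$, which is specified below. Test items are never accepted.

The solver menus are the same in all rounds. This gives our main result.

**Theorem 8.** *POS is a comparison-based oblivious method. For all $x^*,x^{[0]}\in[0,1]^N$, when run on $\mathrm{SPHERE}_{x^*}$, it stops at a point within distance $\varepsilon$ of $x^*$ after an expected number of iterations that is at most*
$$\big(NL+\sqrt N\,L^{3/2}\big)\cdot2^{O(\log^{2/3}L)}.$$

*Proof.* We show by induction that the round with parameter $\theta$ starts at a point $\bar x$ for which $g:=x^*-\bar x$ satisfies $\|g\|_\infty\le\theta$. This is true for $\theta=1$.

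While the solver for $(I,\sigma)$ runs, the current point is $x=\bar x+\Psi_{I,\sigma}p$. For $i\in I$ we have $x_i=\bar x_i$ and $x_{i+1}=\bar x_{i+1}+8\sigma p_i$. Expanding the squares gives
$$f(x+u_{i,\sigma,\theta})-f(x)=8\theta^2(\zeta_i^\sigma-8p_i),\qquad\text{where}\quad \zeta_i^\sigma:=\frac{g_i}\theta+\sigma g_{i+1}+2(1+\theta^2).$$
Here $0<\zeta_i^\sigma\le6$. So the comparison reveals whether $p_i<z_i$ for $z_i:=\zeta_i^\sigma/8\in(0,1]$, as the game requires. The solver finds $\zeta_i^\sigma$ up to an error of $8\cdot2^{-K}=2^{-k-1}$, and it returns the search to $\bar x$.

After the six runs we know every
$$g_i/\theta=(\zeta_i^++\zeta_i^-)/2-2(1+\theta^2)$$
up to an error of $2^{-k-1}$. Round each estimate to a nearest multiple $\hat g_i$ of $2^{-k}$, so that $|\hat g_i-g_i/\theta|\le2^{-k}$. The entries of $\theta\hat g$ are multiples of $2^{-qk}$ of absolute value at most $2$. Hence we can steer to $\bar x+\theta\hat g$, where every coordinate has error at most $\theta2^{-k}$. This completes the induction. After the last round, every coordinate has error at most $2^{-qk}\le2^{-\ell}$.

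The test items have weight $2N$. By (4) and Lemmas 4 and 7, the whole menu has weight at most $N\gamma(L)$, and a round has expected duration at most $L\gamma(L)$. By (2), the expected number of iterations is at most $qNL\,\gamma(L)$. Since $q\le1+\sqrt{\ell/N}$, the theorem follows. $\square$

Only the lever uses that $f$ is quadratic. Without it we obtain a bound for a much larger class of functions, which has the same order as that of Theorem 8 when $L=O(N)$.

**Corollary 9.** *There is a comparison-based oblivious method with expected runtime at most $(NL+L^2)\cdot2^{O(\log^{2/3}L)}$, from every $x^{[0]}\in[0,1]^N$, on every function $f(x)=\sum_if_i(x_i)$ of the following kind: each $f_i:\mathbb R\to\mathbb R$ is continuous, strictly decreasing up to some $x_i^*\in[0,1]$, and strictly increasing from there on.*

*Proof.* Let $\eta:=2^{-\ell}$ and use the test items $-\eta e_i$ with rate $1$. The difference $f_i(s)-f_i(s-\eta)$ is negative for $s\le x_i^*$ and positive for $s\ge x_i^*+\eta$. In between it is continuous and strictly increasing. So the comparison reveals whether $x_i<\xi_i$, for a fixed $\xi_i\in(x_i^*,x_i^*+\eta)$.

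Steer to $\bar x:=x^{[0]}-(1,\dots,1)$. Solve $G(N,\ell+2,1)$ with $x=\bar x+4p$ and $z:=(\xi-\bar x)/4\in(0,1]^N$. Then steer to $\bar x+4[z]_{\ell+2}$, which is within $\eta$ of $x^*$ in each coordinate. By Lemmas 4 and 7, the weight is at most $(N+L)\gamma(L)$ and the expected duration is at most $L\gamma(L)$. $\square$

## 4 A Lower Bound for Comparison-Based Methods

We now show that the term $\sqrt NL^{3/2}$ in Theorem 8 is necessary, up to a logarithm. Fix any comparison-based oblivious method and let it run forever on $\mathrm{SPHERE}_{x^*}$. Let $\omega$ comprise the starting point, all displacements and the rule's random choices. Let $x^*$ be uniform on the cube and independent of $\omega$. Given $\omega$, the run is a deterministic function of $x^*$.

Cut the sequence of displacements into *windows* $\mathcal W_0,\mathcal W_1,\dots$ of length $M\ge1$, and put $Q:=5NM^2$. For a polytope $Z$ and a vector $m$, let $w(Z,m)$ be the length of the interval $\{\langle m,x\rangle:x\in Z\}$.

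Every full-dimensional polytope $Z$ can be split, up to a null set, into at most $(2NQ)^N$ full-dimensional polytopes $Z'$ such that
$$w(Z',m)\le w(Z,m)/Q\qquad\text{for all }m.\tag{5}$$
To see this, take a simplex of maximum volume in $Z$, with vertices $v_0,\dots,v_N$. Every point of $Z$ has the form $v_0+\sum_is_i(v_i-v_0)$ with $|s_i|\le1$, because replacing $v_i$ by that point multiplies the volume by $|s_i|$. Cut $Z$ along a grid of mesh $1/(NQ)$ in the coordinates $s_i$. Then (5) follows from $|\langle m,v_i-v_0\rangle|\le w(Z,m)$. We fix one such splitting for each polytope.

We define nested *cells* $Z_0\supseteq Z_1\supseteq\cdots$ containing $x^*$, ignoring null sets. Let $Z_0$ be the cube. The comparison for a displacement $m$ at the point $x$ tells whether
$$\langle m,x^*\rangle\ge\langle m,x\rangle+|m|^2/2.\tag{6}$$
Hence the points of $Z_k$ that produce the same answers as $x^*$ in window $\mathcal W_k$ form a polytope. Split it as in (5), and let $Z_{k+1}$ be the piece containing $x^*$. The construction has three properties:

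- Given $\omega$ and $Z_k$, the iterates up to $x^{[kM]}$ are determined, and $x^*$ is uniform on $Z_k$.
- The window $\mathcal W_k$ is independent of $Z_k$.
- For all $m$, we have $w(Z_{k+1},m)\le w(Z_k,m)/Q$.

For a window $\mathcal W=(m_1,\dots,m_M)$, define
$$\Delta_j:=\Big\{\sum_{i=1}^Ms_i\langle m_j,m_i\rangle:\ s\in\{-1,0,1\}^M\Big\}.$$
Call the index $j$ *useful* for $Z$ if $\Delta_j$ meets the interval $\big(w(Z,m_j)/Q,\ w(Z,m_j)\big]$. Let $\nu(\mathcal W,Z)$ be the number of useful indices. The next lemma says that the remaining comparisons carry little information.

**Lemma 10.** *Given $\omega$ and $Z_k$, the answers in window $\mathcal W_k$ have entropy at most $\nu(\mathcal W_k,Z_k)+N\log(M+1)+2$.*

*Proof.* Let $x$ be the current point at the start of the window. By (6), the $j$th comparison tests $\langle m_j,x^*\rangle$ against a threshold from the set
$$\Theta_j:=\Big\{\Big\langle m_j,\ x+\sum_{i\in S}m_i\Big\rangle+\frac{|m_j|^2}2:\ S\subseteq\{1,\dots,j-1\}\Big\}.$$
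The earlier answers determine which threshold is used. Let $I_j$ be the range of $\langle m_j,\cdot\rangle$ on $Z_k$, and let $w_j$ be its length. If $m_j=0$ or the threshold is outside $I_j$, the answer is known in advance.

Suppose that $j$ is not useful, $m_j\neq0$, and $\Theta_j\cap I_j\neq\emptyset$. Differences of elements of $\Theta_j$ belong to $\Delta_j$. Therefore $\Theta_j\cap I_j$ is contained in an interval $[\vartheta_j,\vartheta_j+w_j/Q]$. Let $E$ be the event that $\langle m_j,x^*\rangle$ falls into this interval for at least one such $j$.

The density of $\langle m_j,x^*\rangle$ is at most $N/w_j$. This follows by comparing the volume of $Z_k$ with that of the two cones over a section orthogonal to $m_j$, whose apexes minimize and maximize $\langle m_j,\cdot\rangle$ on $Z_k$. Thus $\mathrm P(E)\le MN/Q\le1/M$.

Outside $E$, the answers can be reconstructed one by one from two pieces of data: the answers at the useful indices, and the position of $x^*$ relative to the hyperplanes $\langle m_j,\cdot\rangle=\vartheta_j$. These at most $M$ hyperplanes cut $\mathbb R^N$ into at most $(M+1)^N$ regions. The indicator of $E$ contributes at most one bit to the entropy, and the answers on $E$ contribute at most $M\cdot\mathrm P(E)\le1$. $\square$

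On the other hand, the whole run contains few useful indices, however long it is.

**Lemma 11.** *For every $R$, we have $\sum_{k<R}\mathbb E[\nu(\mathcal W_k,Z_k)]\le4M^2$.*

*Proof.* Let $\mathcal W=(m_1,\dots,m_M)$ be a further window, drawn independently of everything else. Since $\mathcal W_k$ is independent of $Z_k$, we have $\mathbb E[\nu(\mathcal W_k,Z_k)]=\mathbb E[\nu(\mathcal W,Z_k)]$. It thus suffices to show that a fixed index $j$ of $\mathcal W$ is useful for fewer than $4M$ of the cells $Z_k$.

Assume the contrary, and take every second one of $4M$ such cells. As the widths shrink by a factor of at least $Q$ from each cell to the next, we get positive numbers $\delta_1,\dots,\delta_{2M}\in\Delta_j$ with $\delta_{i+1}<\delta_i/Q$. The $Q^{2M}$ sums $\sum_ic_i\delta_i$ with $c_i\in\{0,\dots,Q-1\}$ are then distinct.

Each of these sums is an integer combination of the $M$ numbers $\langle m_j,m_i\rangle$, with coefficients of absolute value at most $2M(Q-1)$. Hence $Q^{2M}\le(4MQ)^M$. This contradicts $Q>4M$. $\square$

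**Theorem 12.** *Let $x^*$ be uniform on $[0,1]^N$ and independent of $x^{[0]}$. Then every comparison-based oblivious method, with any distribution $D$ and any acceptance rule, has expected runtime*
$$\Omega\big(NL+\sqrt N\,L^{3/2}/\log L\big)$$
*on $\mathrm{SPHERE}_{x^*}$.*

*Proof.* If $L<N$, or if $L$ is below an absolute constant, Proposition 1 gives the claim. So let $L\ge N$ be large, and choose
$$M:=\lfloor\sqrt{NL}/16\rfloor,\qquad R:=\lfloor L/(320\log L)\rfloor.$$
The conditional entropy of $Z_R$ given $\omega$ equals $\mathbb E[\log(1/\operatorname{vol}Z_R)]$. Given $\omega$ and $Z_k$, the cell $Z_{k+1}$ is determined by the answers in $\mathcal W_k$ and by the choice of one of at most $(2NQ)^N$ pieces. By the chain rule and Lemmas 10 and 11,
$$\mathbb E\Big[\log\frac1{\operatorname{vol}Z_R}\Big]\le4M^2+R\big(N\log(M+1)+2+N\log(2NQ)\big).$$
Since $M+1\le L$ and $2NQ\le L^4/4$, the right-hand side is at most
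$$4M^2+5RN\log L\le NL/32.$$
By Markov's inequality, $\operatorname{vol}Z_R\ge2^{-NL/8}$ with probability at least $3/4$.

Given $\omega$ and $Z_R$, the first $RM+1$ iterates are fixed and $x^*$ is uniform on $Z_R$. With (1) we obtain
$$\mathrm P\{T\le RM\}\le\frac14+(RM+1)\,2^{NL/8-NL/2}\le\frac12.$$
Thus $\mathbb E[T]\ge RM/2=\Omega(\sqrt NL^{3/2}/\log L)$. Together with Proposition 1, this proves the theorem. $\square$

## 5 Discussion and Conclusion

On SPHERE, with one comparison between sample and current point per iteration, a fixed sampling distribution costs a factor $\max\{1,\sqrt{L/N}\}$ relative to step-size adaptation, up to $L^{o(1)}$. In particular, almost nothing is lost as long as the number of required digits does not exceed the dimension. The acceptance rule can do nearly all the work that is usually left to step-size control.

These results concern the number of evaluations, and we do not propose POS for practical use. Its constants are very large, it relies on exact cancellation of displacements, and its menu is built from the existence statement in Lemma 3. Nor does it share the rotation invariance of ORDS.

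Three questions remain open. The first is whether the factor $2^{O(\log^{2/3}L)}$ in Theorem 8 can be made polylogarithmic in $L$. The second is whether Proposition 1 is tight when the rule reads function values. The third is whether the bounds extend to non-separable smooth, strongly convex functions. There a move in an inactive coordinate changes the tests of the active ones, so the proof of Corollary 9 does not carry over.
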